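# Worst-case rates of gradient methods combining Dai–Yang steps and short steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone gradient method of Huang, Dai, Liu and Zhang for convex quadratics alternates $h$ Dai–Yang steps with $s$ short steps. The short steps are meant to approximate $1/\lambda_n$, where $\lambda_n$ is the largest eigenvalue of the Hessian. We bound the asymptotic number of iterations per digit for this scheme, in the worst case over all dimensions, Hessians and starting points with a large condition number $\kappa$. If the short steps are at most a fixed multiple of $1/\lambda_n$ and come from the same continuous rule in every cycle, this number is $\Omega(\kappa^{0.599})$ for all $h$ and $s$. If they lie between $1/(2\lambda_n)$ and $3/(2\lambda_n)$ and $h=s\ge\kappa^{0.605}$, it is $O(\kappa^{0.605})$. Thus, with the exact short step $1/\lambda_n$, the best exponent lies between $0.599$ and $0.605$, strictly between those of conjugate gradients and steepest descent. For continuous rules with no bound on the short steps, including the monotone method as published, we prove the lower bound $\Omega(\kappa/s)$.

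**AMS classification:** 90C20; 90C25; 65F10

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite, with extreme eigenvalues $\lambda_1\le\lambda_n$ and condition number $\kappa=\lambda_n/\lambda_1$. We study the problem

$$\min\ f(x)=\tfrac12x^TAx-b^Tx$$

and the iteration $x_{k+1}=x_k-\alpha_kg_k$, $k\ge0$, where $g_k=\nabla f(x_k)$. The *rate* of a run is

$$\mathcal R=\liminf_{k\to\infty}\Big(-\frac1k\log\|g_k\|\Big),$$

with $\mathcal R=\infty$ in the case of finite termination. The $R$-linear factor is $e^{-\mathcal R}$, and the asymptotic cost of one digit is proportional to $1/\mathcal R$.

The steepest descent stepsize $\alpha_k^{SD}=g_k^Tg_k/g_k^TAg_k$ has a worst-case rate of order $1/\kappa$ [1]. Chebyshev stepsizes attain the order $1/\sqrt\kappa$ of the conjugate gradient bound, but they use both ends of the spectrum [14]. The Barzilai–Borwein (BB) method [2] needs no such information and is fast in practice. However, Yang and Yuan [13] proved that its worst-case factor is $(\kappa-1)/(\kappa+1)$, the same as for steepest descent.

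Another approach interrupts steepest descent by steps close to $1/\lambda_n$; see Dai and Yuan [4], De Asmundis et al. [5], and Gonzaga and Schneider [6]. Huang, Dai, Liu and Zhang [8] applied this idea to the stepsize

$$\alpha_k^{AOPT}=\frac{\|g_k\|}{\|Ag_k\|}$$

of Dai and Yang [3]. They proved that

$$\bar\alpha_k=\frac{d_k^Td_k}{d_k^TAd_k},\qquad d_k=\frac{g_{k-1}}{\|g_{k-1}\|}-\frac{g_k}{\|g_k\|},$$

tends to $1/\lambda_n$ along the Dai–Yang iteration, provided that both extreme eigencomponents are present. This led them to the scheme

$$\alpha_k=\begin{cases}\alpha_k^{AOPT},&\text{if }\operatorname{mod}(k,h+s)<h,\\ \min\{\alpha_k^{AOPT},\tilde\alpha_k\},&\text{otherwise},\end{cases}\tag{1.1}$$

with $\tilde\alpha_k=\bar\alpha_k$ or $\tilde\alpha_k=\bar\alpha_{k-1}$. For the second choice they proved $R$-linear convergence, and they observed that a large $s$ tends to help.

Li and Huang [10] later obtained the explicit factor $1-1/\kappa$ for a broad class of stepsizes. Periodic orbits that rule out superlinear convergence are known for the BB method [9] and for cyclic steepest descent [11]. Zhou, Gu and Yuan [15] study, in idealized models, how long steps reactivate components that short steps have damped. None of these results says what (1.1) can achieve when $h$ and $s$ are tuned to $\kappa$, even if $1/\lambda_n$ is known exactly.

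In this paper we answer that question up to a gap of $0.006$ in the exponent. Throughout, $\kappa$ is large, and $c$ and $C$ denote positive absolute constants whose values may change.

1. Suppose that $\tilde\alpha_k\le K/\lambda_n$ with $K\ge1$, and that the same continuous rule is used in each cycle (Assumption 2). For every $h$ and $s$, some problem and starting point have $\mathcal R\le C(K/\kappa)^{\gamma}\log^2\kappa$, where $\gamma=0.59905\ldots$ (Theorem 3.3).
2. Under Assumption 2 alone, some problem and starting point have $\mathcal R\le Cs/\kappa$ (Theorem 3.4). This covers both monotone methods of [8] without modification.
3. If $1/(2\lambda_n)\le\tilde\alpha_k\le3/(2\lambda_n)$ and $h=s\ge\kappa^{0.605}$, then every problem and starting point have $\mathcal R\ge c\kappa^{-0.605}$ (Theorem 4.3).

So a perfect estimate of $1/\lambda_n$ accelerates the Dai–Yang method by a power of $\kappa$, but no tuning of $h$ and $s$ reaches the order $1/\sqrt\kappa$.

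Both effects come from one property. Unless progress is fast, most Dai–Yang stepsizes are close to $2/\lambda$ for some eigenvalue $\lambda$. If the eigenvalues cluster near $1,10^{-2},10^{-4},\dots$, these steps put the roots of the residual polynomial in the gaps of the spectrum, and this gives the lower bound. Conversely, a component damped by the short steps can be restored only by longer steps, and this gives the acceleration.

Section 2 establishes this property and constructs periodic orbits. Section 3 proves the lower bounds and Section 4 the accelerated rate. Section 5 treats adaptive switching, and Section 6 states what remains open.

## 2. Methods for quadratics

After scaling, rotating and merging equal eigenvalues, we may work in the following setting.

**Assumption 1.** $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $a=\lambda_1<\dots<\lambda_n=1$, where $a=1/\kappa$ and $\kappa$ exceeds a sufficiently large absolute constant.

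Put $F_k=g_k^TA^{-1}g_k=2(f(x_k)-\min f)$ and $r_k=\|g_{k+1}\|^2/\|g_k\|^2$. Then

$$\|g_k\|^2\le F_k\le\kappa\|g_k\|^2,\qquad 1\le\alpha_k^{AOPT}\le\alpha_k^{SD}\le\kappa.\tag{2.1}$$

All steps in this paper satisfy $0<\alpha_k\le\alpha_k^{AOPT}$. Hence

$$F_{k+1}=F_k-\alpha_k\|g_k\|^2\Big(2-\frac{\alpha_k}{\alpha_k^{SD}}\Big)\le(1-a\alpha_k)F_k,\qquad r_k\le2.\tag{2.2}$$

For a sequence of $N$ steps we write

$$p(\lambda)=\prod_{k=0}^{N-1}(1-\alpha_k\lambda),\qquad \ell=\log\frac{F_0}{F_N},$$

so that $g_N=p(A)g_0$.

### 2.1. Spectral property of $\alpha_k^{AOPT}$

Following Akaike [1], we describe gradients by probability measures on the spectrum. Let $\tau_k$ have mass $\lambda_i(g_k^{(i)})^2/g_k^TAg_k$ at $\lambda_i$, and define

$$\delta_k=\log\frac{g_{k+1}^TAg_{k+1}}{\|g_{k+1}\|^8}-\log\frac{g_k^TAg_k}{\|g_k\|^8}.$$

**Lemma 2.1.** *Suppose that $\alpha_k=\alpha_k^{AOPT}$ for $0\le k<N$ and that $g_N\ne0$. Then:*

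*(i) $\delta_k\ge0$ and $\sum_{k<N}\delta_k\le3\ell+4\log\kappa$.*

*(ii) $|\log r_k|\le\log2+\delta_k/2$. If $\delta_k\le1$, then $|1-r_k|\le2/3$ and*

$$(1-r_k)^2+\int(\alpha_k\lambda-2)^2\,d\tau_k(\lambda)\le C\delta_k.$$

*(iii) The sequence $r_k/\alpha_k$, $0\le k<N$, is nondecreasing.*

Part (iii) goes back to the analysis in [3]; we include its short proof.

*Proof.* Since $\alpha_k\|Ag_k\|=\|g_k\|$, we have $r_k=2-2\alpha_k/\alpha_k^{SD}\in(0,2)$ and

$$\int\alpha_k\lambda\,d\tau_k=\frac{\alpha_k^{SD}}{\alpha_k}=\frac2{2-r_k}.\tag{2.3}$$

Let $V_k$ be the variance of $\alpha_k\lambda$ under $\tau_k$. Then

$$\frac{g_{k+1}^TAg_{k+1}}{g_k^TAg_k}=\int(1-\alpha_k\lambda)^2d\tau_k=\frac{r_k^2}{(2-r_k)^2}+V_k,$$

and therefore

$$e^{\delta_k}=\frac1{r_k^2(2-r_k)^2}+\frac{V_k}{r_k^4}.$$

Because $r_k(2-r_k)=1-(1-r_k)^2$, this identity gives

$$\delta_k\ge0,\qquad(1-r_k)^2\le1-e^{-\delta_k/2},\qquad V_k\le16(e^{\delta_k}-1),\qquad e^{\delta_k}\ge\frac1{4r_k^2}.$$

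These inequalities and (2.3) prove (ii). The sum in (i) telescopes to

$$\log\frac{\alpha_0^{SD}}{\alpha_N^{SD}}+3\log\frac{\|g_0\|^2}{\|g_N\|^2},$$

which is at most $3\ell+4\log\kappa$ by (2.1).

For (iii), note that $g_{k+1}^Tg_k=\frac12\|g_{k+1}\|^2$, and hence $\alpha_kg_{k+1}^TAg_k=-\frac12\|g_{k+1}\|^2$. Thus

$$\|g_k\|\|g_{k+2}\|\ge g_k^Tg_{k+2}=\frac12\Big(1+\frac{\alpha_{k+1}}{\alpha_k}\Big)\|g_{k+1}\|^2\ge\sqrt{\frac{\alpha_{k+1}}{\alpha_k}}\,\|g_{k+1}\|^2.$$

Squaring gives $r_{k+1}/r_k\ge\alpha_{k+1}/\alpha_k$. ∎

### 2.2. The algorithms and their periodic orbits

Let $h,s\ge1$, and let $T=h+s$ be the length of a cycle of (1.1). The *weights* of a nonzero gradient $g$ are $w_i=(g^{(i)})^2/\|g\|^2$. In Section 3 we assume the following about the short steps.

**Assumption 2.** Each $\tilde\alpha_k>0$ is a function of the weights $w$ of the first gradient of its cycle. This function may depend on $A$, $h$, $s$ and $\operatorname{mod}(k,T)$ in any way. It is continuous at every $w$ for which all gradients of the cycle up to $g_k$ have at least two nonzero components.

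The assumption holds for $\tilde\alpha_k=1/\lambda_n$. It also holds for $\bar\alpha_k$, and for $\bar\alpha_{k-1}$ when $h\ge2$, because $d_k\ne0$ unless $g_{k-1}$ is an eigenvector. It is preserved when $\tilde\alpha_k$ is replaced by $\min\{\tilde\alpha_k,K/\lambda_n\}$.

Our Hessians are fine discretizations of a prescribed set. Let $E\subset[a,1]$ be a finite union of disjoint closed intervals of positive length, with $a,1\in E$. Divide each interval into $\lceil8\kappa N^2\rceil$ equal parts. Let $A(E,N)$ be the diagonal matrix of all division points, endpoints included.

By Markov's inequality, a polynomial of degree at most $N$ that is bounded by $B$ on an interval of length $L$ has derivative bounded there by $2N^2B/L$. So every such polynomial satisfies

$$\max_E|p|\le(1-a/8)^{-1}\max_i|p(\lambda_i)|\le e^{a/4}\max_i|p(\lambda_i)|.\tag{2.4}$$

**Lemma 2.2.** *Let $A=A(E,T)$ and let Assumption 2 hold. There is a starting point for which no gradient vanishes, the stepsizes of (1.1) have period $T$, and the first cycle satisfies*

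$$\|g_T\|^2=e^{-\ell}\|g_0\|^2,\qquad\mathcal R=\frac{\ell}{2T},\qquad\max_E|p|\le e^{-\ell/4}.$$

The proof adapts the usual existence argument for saturated equilibria in game dynamics [7].

*Proof.* Let $w$ lie in the open simplex. Each step annihilates at most one component, and $n\ge T+2$. So the polynomial $p_w$ of the cycle started from $w$ is well defined and continuous in $w$. Also $|p_w(\lambda_i)|\le\kappa^T$. For $t>0$, the map

$$w\mapsto\bigg(\frac{\exp(t\,p_w(\lambda_i)^2)}{\sum_j\exp(t\,p_w(\lambda_j)^2)}\bigg)_{i=1}^n$$

sends the open simplex into a compact convex subset of it. By Brouwer's theorem it has a fixed point.

Let $t\to\infty$ along a sequence for which the fixed points and their stepsizes converge. Denote the limits by $w$ and $\alpha_0,\dots,\alpha_{T-1}$, and let $p$ be the limit polynomial. Then $w_i>0$ only if $|p(\lambda_i)|$ equals

$$\rho=\max_j|p(\lambda_j)|.$$

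Since $p(0)=1$ and $n>T$, we have $\rho>0$. Thus no limit stepsize annihilates a component in the support of $w$. This support is not a single point, because $\alpha_0=(\sum_iw_i\lambda_i^2)^{-1/2}$ would annihilate it. By Assumption 2 and induction on $k$, the limit stepsizes are those that (1.1) generates from $w$.

Take $g_0^{(i)}=\sqrt{w_i}$. Then $|g_T^{(i)}|=\rho|g_0^{(i)}|$ for all $i$, so the cycle repeats and $\rho=e^{-\ell/2}$. Finally, $\ell\ge a$ by (2.2), and (2.4) gives $\max_E|p|\le e^{a/4-\ell/2}\le e^{-\ell/4}$. ∎

## 3. Lower bounds

We average $\log|p|$ against suitable measures. Logarithmic potentials have been used before to design stepsizes, for example in [12]. Here they limit the number of long steps, which we count at a scale $\beta$ by

$$Q=\sum_{k<N}\min\{1,\beta\alpha_k\}.$$

**Lemma 3.1.** *Let $0<2a\le\beta$ and $0\le\alpha_k\le1/a$.*

*(i) If $|p|\le e^{-t}$ on $[a,\beta]$ with $t\ge0$, then*

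$$t\le3\sqrt{a/\beta}\;Q\qquad\text{and}\qquad t\le32(a/\beta)(1+Q)^2.$$

*(ii) Suppose that $|p|\le e^{-\ell/4}$ on $[a,\beta]$ and $Q\le C_0(B+\ell)$, where $\ell,B\ge0$ and $C_0\ge1$. If $\beta\ge(24C_0)^2a$, then*

$$\ell\le B\qquad\text{and}\qquad\ell\le128(a/\beta)(1+2C_0B)^2.$$

*Proof.* Let $\omega$ be the arcsine probability measure on $[1/\beta,1/a]$, and put $V(\alpha)=\int\log|y-\alpha|\,d\omega(y)$. It is classical that $V$ is continuous, is constant on this interval, and satisfies

$$V'(\alpha)=-\big((1/\beta-\alpha)(1/a-\alpha)\big)^{-1/2}\qquad(\alpha<1/\beta).$$

Hence

$$V(0)-V(\alpha_k)\le\sqrt{2a}\int_0^{\min\{\alpha_k,1/\beta\}}\frac{du}{\sqrt{1/\beta-u}}\le3\sqrt{a/\beta}\,\min\{1,\beta\alpha_k\}.$$

Since $\sum_k(V(\alpha_k)-V(0))=\int\log|p(1/y)|\,d\omega(y)\le-t$, the first inequality in (i) follows.

For the second, note that every factor of $p$ lies in $[0,1]$ on $[0,a]$, so $|p|\le1$ on $[0,\beta]$. Put $z=\beta/(2(1+Q)^2)$ and $S=\sum_k\alpha_k$. The polynomial $p(\lambda-z)/p(-z)$ has stepsizes $\alpha_k/(1+z\alpha_k)\le\min\{\alpha_k,1/z\}$, and it is bounded by $1/p(-z)$ on $[z,\beta]$. The first inequality, with $z$ in place of $a$, gives

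$$1+zS\le p(-z)\le e^{3/\sqrt2}<9.$$

Thus $S\le16(1+Q)^2/\beta$. If $32(a/\beta)(1+Q)^2\le1$, then $aS\le1/2$ and

$$t\le-\log p(a)\le-\log(1-aS)\le2aS,$$

as required. Otherwise the second inequality follows from the first.

In (ii), part (i) gives $\ell\le12\sqrt{a/\beta}\,Q\le(B+\ell)/2$. So $\ell\le B$ and $Q\le2C_0B$, and the second inequality of (i) finishes the proof. ∎

### 3.1. Short steps of order $1/\lambda_n$

Set $q=15.78$ and $\gamma=\log q/\log100=0.59905\ldots$. Define

$$W(t)=\sum_{j\in\mathbb Z}q^j\log|1-100^{-j}t|.$$

The construction rests on the inequality $W(2)>0$. At $t=2$ the term $j=0$ vanishes, and the terms with $j<0$ are positive. The first three of them contribute

$$\frac{\log199}{q}+\frac{\log19999}{q^2}+\frac{\log1999999}{q^3}>0.3789.$$

The terms with $j>0$ contribute at least

$$q\log0.98-2.001\sum_{j\ge2}(q/100)^j>-0.3780.$$

So $W(2)>0$. Since $W$ is continuous near $2$, we can fix an absolute constant $\eta\in(0,1/8)$ such that $W>0$ on $[2-4\eta,2+4\eta]$.

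For an integer $J\ge0$ with $\beta=100^{-J}\ge2a$, let

$$E_\beta=[a,\beta]\cup\bigcup_{j=0}^{J-1}\big[(1-\eta)100^{-j},\,100^{-j}\big].$$

**Lemma 3.2.** *Let the spectrum of $A$ lie in $E_\beta$, and let $K\ge1$. Consider $N$ steps with $0<\alpha_k\le\alpha_k^{AOPT}$ and $g_N\ne0$. Suppose that $\alpha_k\le K$ outside at most $m$ blocks of consecutive Dai–Yang steps. If $|p|\le1$ on $E_\beta$, then*

$$Q\le C_1\big(N(K\beta)^\gamma+m\log\kappa+\ell\big),$$

*where $C_1\ge1$ is an absolute constant.*

*Proof.* Define

$$u(t)=\frac1\eta\int_{1-\eta}^1\log|1-yt|\,dy,$$

$$U(t)=\sum_{j=0}^Jq^ju(100^{-j}t),\qquad\overline W(t)=\sum_{j\in\mathbb Z}q^ju(100^{-j}t).$$

The sum of the $U(\alpha_k)$ is a positive combination of averages of $\log|p|$ over subintervals of $E_\beta$. Hence

$$\sum_{k<N}U(\alpha_k)\le0.\tag{3.1}$$

The function $u$ is continuous, is $O(t)$ near $0$, is nonpositive on $[0,2]$, increases on $[2,\infty)$, and satisfies $u(t)\le\log(1+t)$. So the series for $\overline W$ converges locally uniformly on $(0,\infty)$. The function $t^{-\gamma}\overline W(t)$ is continuous and invariant under $t\mapsto100t$. For $t$ in $I=[2-\eta,2+4\eta]$, the number $\overline W(t)$ is an average of positive values of $W$. Therefore

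$$\overline W(t)\ge-Ct^\gamma\ \text{ for all }t>0,\qquad\overline W(t)\ge ct^\gamma\ \text{ for }t\in\bigcup_{j\in\mathbb Z}100^jI.\tag{3.2}$$

Put $t_k=\min\{\alpha_k,2/\beta\}$. The monotonicity of $u$ gives $U(\alpha_k)\ge U(t_k)$. In $\overline W(t_k)$, the terms with $j>J$ are nonpositive, and those with $j<0$ sum to at most $C\log(2+t_k)$. Thus

$$U(\alpha_k)\ge\overline W(t_k)-C\log(2+t_k).\tag{3.3}$$

Call a step *regular* if $|\alpha_k\lambda-2|\le\eta$ for some eigenvalue $\lambda$. Apply Lemma 2.1(i) to each block and use the monotonicity of $F_k$. The $\delta_k$ of all blocks then sum to at most $3\ell+4m\log\kappa$. By Lemma 2.1(ii), at most $C(\ell+m\log\kappa)$ steps in the blocks are not regular.

Consider a regular step and its eigenvalue $\lambda$. If $\lambda\le\beta$, then $\beta t_k\in[2-\eta,2]\subset I$. If $\lambda$ lies in the interval of index $j<J$, then $100^{-j}\alpha_k\in I$ and $t_k=\alpha_k$. In both cases (3.2) and (3.3) give

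$$U(\alpha_k)\ge ct_k^\gamma-C.$$

Every other step satisfies $U(\alpha_k)\ge-Ct_k^\gamma-C$. We have $t_k\le K$ outside the blocks and $t_k\le2/\beta$ everywhere, so (3.1) yields

$$\sum_{k<N}t_k^\gamma\le CNK^\gamma+C\beta^{-\gamma}(\ell+m\log\kappa).$$

The lemma follows because $\min\{1,\beta\alpha_k\}\le(\beta t_k)^\gamma$. ∎

**Theorem 3.3.** *Let $h,s\ge1$, $K\ge1$, and let $\kappa$ exceed an absolute constant. There is a matrix $A$ with condition number $\kappa$ such that every method (1.1) satisfying Assumption 2 and $\tilde\alpha_k\le K/\lambda_n$ has a starting point with*

$$\mathcal R\le C(K/\kappa)^\gamma\log^2\kappa.$$

*In particular, for fixed $K$ we have $\mathcal R=O(\kappa^{-0.599})$, uniformly in $h$ and $s$.*

*Proof.* Let $M=(24C_1)^2$ and

$$\beta_0=\max\{Ma,\ K^{-1}T^{-1/\gamma}\}\le1.$$

Choose $\beta=100^{-J}\in[\beta_0,100\beta_0)$, and take $A=A(E_\beta,T)$. Consider the orbit of Lemma 2.2. By Lemma 3.2 with $m=1$, Lemma 3.1(ii) applies with $C_0=C_1$ and

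$$B=T(K\beta)^\gamma+\log\kappa.$$

Suppose that $\beta_0=Ma$. Since $T(K\beta)^\gamma\ge1$, we obtain

$$\ell\le B\le CT(Ka)^\gamma\log\kappa.$$

Otherwise $B\le C\log\kappa$ and $\beta^{-\gamma}\le TK^\gamma$. Since $a/\beta\le1$, we obtain

$$\ell\le C(a/\beta)\log^2\kappa\le C(a/\beta)^\gamma\log^2\kappa\le CT(Ka)^\gamma\log^2\kappa.$$

In both cases the claim follows from $\mathcal R=\ell/(2T)$. ∎

**Remark 1.** The proof uses the bound on the short steps only along the periodic orbit. Take $K=\kappa^{0.16}$, so that $(K/\kappa)^\gamma\le\kappa^{-0.503}$. Suppose that a monotone method of [8] could be tuned to have $\mathcal R\ge c/\sqrt\kappa$ on all problems. Then, for large $\kappa$, some run would contain in every cycle a short step larger than $\kappa^{0.16}/\lambda_n$. Such a rate could therefore not be explained by $\bar\alpha_k\approx1/\lambda_n$.

### 3.2. Short steps of arbitrary size

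We now drop the bound on $\tilde\alpha_k$.

**Theorem 3.4.** *Let $h,s\ge1$, let $\kappa$ exceed an absolute constant, and let $A=A([a,1],T)$. Every method (1.1) satisfying Assumption 2 has a starting point with $\mathcal R\le Cs/\kappa$.*

*Proof.* Take the orbit of Lemma 2.2. We must show that $\ell\le CasT$. Put

$$\beta=\max\{312^2a,\ s/T\},\qquad L=\log\frac1{4\beta}.$$

If $L<10$, then $T\le Cs$, because $\kappa$ is large. Lemma 3.1(i) on $[a,1]$ then gives $\ell\le128a(1+T)^2\le CasT$. So assume that $L\ge10$.

Let $v(\alpha)$ be the mean of $\log|1-\alpha\lambda|$ over $\lambda\in[1-\beta,1]$. Then $\sum_{k<T}v(\alpha_k)\le0$. For every real $\nu$,

$$\frac1\beta\int_{1-\beta}^1\log|\lambda-\nu|\,d\lambda\ge\log\frac\beta2-1.\tag{3.4}$$

This gives $v(\alpha)\ge-L-4$ for $\alpha\ge1/2$, and the same bound is clear for $\alpha<1/2$. We use this bound for the $s$ short steps.

For $k<h$ put $\nu_k=1/\alpha_k$. Since $\|Ag_k\|^2\le g_k^TAg_k$, we have $\alpha_k^{SD}\le\alpha_k^2$, and hence $0<r_k\le2(1-\nu_k)$. Define $z_k=-\log(4\nu_k(1-\nu_k))\ge0$. Then

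$$\log\frac{1-\nu_k}{\nu_k}\ge2\log r_k+z_k.$$

Moreover,

$$v(\alpha_k)\ge\log\frac{1-\nu_k}{\nu_k}-5\min\Big\{1,\frac\beta{1-\nu_k}\Big\}.$$

This follows from $\lambda-\nu_k\ge1-\nu_k-\beta$ when $1-\nu_k\ge2\beta$, and from (3.4) otherwise.

Both $\beta/\nu_k$ and $\beta/(1-\nu_k)$ are at most $4\beta e^{z_k}$. By convexity of the exponential on $[0,L]$,

$$\min\{1,4\beta e^{z_k}\}\le4\beta+z_k/L.\tag{3.5}$$

Combining these estimates gives $v(\alpha_k)\ge2\log r_k+z_k/2-20\beta$.

By Lemma 2.2 and (2.2), $\sum_{k<h}\log r_k\ge-\ell-s\log2$. Summing over the cycle, we get

$$\frac12\sum_{k<h}z_k\le2\ell+2s\log2+20\beta h+s(L+4).$$

Using (3.5) again, together with $L\ge10$ and $s\le\beta T$, we find

$$Q\le s+4\beta h+\frac1L\sum_{k<h}z_k\le13(\beta T+\ell).$$

Now apply Lemma 3.1(ii) with $C_0=13$ and $B=\beta T$. If $\beta=312^2a$, its first bound gives $\ell\le CaT$. If $\beta=s/T$, its second bound gives $\ell\le CasT$. ∎

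**Remark 2.** The monotone methods of [8] have $\alpha_k\ge1/\lambda_n$, so (2.2) gives $\mathcal R\ge1/(2\kappa)$. For fixed $s$, their worst-case rate is therefore of exact order $1/\kappa$, uniformly in $h\ge2$.

## 4. Convergence

We now show that the exponent in Theorem 3.3 is nearly attained. Assumption 2 is not needed here. Instead, we assume that

$$\frac1{2\lambda_n}\le\tilde\alpha_k\le\frac3{2\lambda_n}.\tag{4.1}$$

A step of size $2/\xi$ multiplies the component of eigenvalue $\lambda$ by $1-2\lambda/\xi$. The next lemma compares this effect with the one obtained by exchanging $\lambda$ and $\xi$. Put $\Gamma=0.60475$.

**Lemma 4.1.** *There is a smooth function $H$ on $\mathbb R$, with $H'$ and $H''$ bounded and $H''$ integrable, such that for all $t$,*

$$H(t)\ge\log|2e^t-1|,\qquad e^{-\Gamma t}H(t)+e^{\Gamma t}H(-t)\le0.$$

*Proof.* Choose a smooth nondecreasing function $\chi$ that is constant near $-\infty$, satisfies $\chi(u)\ge u$, and equals $u$ for $u\ge-2$. Put $H(t)=\chi(\log|2e^t-1|)$. Only the last inequality needs proof. By symmetry, it suffices to show that

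$$\log(2y-1)\le-y^{2\Gamma}H(-t)\qquad\text{for }y=e^t>1.$$

If $\log|2/y-1|<-2$, then $y<3$ and $H(-t)\le-2$, so the inequality holds. In the remaining cases $H(-t)=\log|2/y-1|$.

For $1<y<2$ we have $y/(2-y)\ge2y-1$, which is enough.

For $y>2$ we have $\log(y/(y-2))\ge2/(y-1)$. It is therefore enough to show that

$$\psi(t)=\log(e^t-1)+\log\log(2e^t-1)-2\Gamma t-\log2$$

is negative. This function is concave on $(0,\infty)$, and direct evaluation gives

$$\psi(\log80)<-0.0006,\qquad0<\psi'(\log80)<0.002,\qquad\psi'(\log90)<0.$$

So its maximum lies in $[\log80,\log90]$ and is less than $-0.0006+0.002\log(9/8)<0$. ∎

**Lemma 4.2.** *Consider one cycle of (1.1) that satisfies (4.1) and has $g_T\ne0$. Put $\sigma=\sum_{k<h}\tau_k$. Then, for all $\lambda\in[a,1]$,*

$$\log|p(\lambda)|\le-\frac{s\lambda}2+\int H\Big(\log\frac\lambda\xi\Big)d\sigma(\xi)+C(\ell+\log\kappa)\log\kappa.\tag{4.2}$$

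*Moreover,*

$$\int\xi^{-1}d\sigma(\xi)\le C\kappa(\ell+\log\kappa).\tag{4.3}$$

*Proof.* Each short step lies in $[1/2,3/2]$, so it satisfies $|1-\alpha_k\lambda|\le1-\lambda/2$. This accounts for the term $-s\lambda/2$.

For $k<h$ put $t_k=\log(\alpha_k\lambda/2)$ and $c_k=H'(t_k-\log r_k)$. Then $\log|1-\alpha_k\lambda|\le H(t_k)$. We claim that

$$H(t_k)\le\int H\Big(\log\frac\lambda\xi\Big)d\tau_k(\xi)+c_k\log r_k+C\delta_k\log\kappa.\tag{4.4}$$

For an eigenvalue $\xi$, write $Y=\alpha_k\xi/2-1$ and $y=\log(1+Y)$. Then $\log(\lambda/\xi)=t_k-y$ and $|y|\le\log(2\kappa)$. If $\delta_k>1$, then (4.4) follows from the boundedness of $H'$ and the bound on $|\log r_k|$ in Lemma 2.1(ii).

Now let $\delta_k\le1$. We have

$$|H(t_k-y)-H(t_k)+H'(t_k)Y|\le CY^2\log\kappa.$$

For $|Y|\le1/2$ this follows from Taylor's formula, and for $|Y|>1/2$ from the boundedness of $H'$. By (2.3) and Lemma 2.1(ii),

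$$\int Y^2d\tau_k\le C\delta_k,\qquad\int Y\,d\tau_k=\frac{r_k-1}{2-r_k}=\log r_k+O(\delta_k).$$

Also $|(H'(t_k)-c_k)\log r_k|\le C\log^2r_k\le C\delta_k$. Integration with respect to $\tau_k$ proves (4.4).

By Lemma 2.1(iii), the numbers $t_k-\log r_k=\log(\lambda\alpha_k/(2r_k))$ are monotone in $k$. So the bounded sequence $c_k$ has total variation at most $\int|H''|$. The partial sums of $\log r_k$ are $\log(\|g_j\|^2/\|g_0\|^2)$, and their absolute values are at most $\ell+\log\kappa$. Summation by parts gives

$$\Big|\sum_{k<h}c_k\log r_k\Big|\le C(\ell+\log\kappa).$$

Summing (4.4) and using Lemma 2.1(i), we obtain (4.2).

Finally, $\int\xi^{-1}d\tau_k=\alpha_k^{SD}$. By (2.3), this is at most $6\alpha_k$ if $\delta_k\le1$. Otherwise it is at most $\kappa\delta_k$. Since (2.2) gives $\sum_k\alpha_k\le\kappa\ell$, inequality (4.3) follows from Lemma 2.1(i). ∎

To pass from one cycle to a whole run we use invariant measures, as Yang and Yuan [13] do for the BB method. We then symmetrize with weights, a device familiar from Lotka–Volterra systems [7].

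**Theorem 4.3.** *Let $\kappa$ exceed an absolute constant, let (4.1) hold, and let $h=s\ge\kappa^{0.605}$. For every matrix $A$ with condition number $\kappa$ and every starting point, the method (1.1) has $\mathcal R\ge c\kappa^{-0.605}$.*

*Proof.* We may assume that $\mathcal R<\infty$, so no gradient vanishes. Describe the $j$th cycle by

$$\omega_j=\big(g_{jT}/\sqrt{F_{jT}},\ \alpha_{jT},\dots,\alpha_{jT+T-1}\big),$$

and let $\Omega$ be the compact closure of the set of these points. The reduction factor $e^{-\ell}$ of a cycle is a polynomial in these data. So $\ell:\Omega\to[0,\infty]$ is lower semicontinuous. By (2.1) and the monotonicity of $F_k$,

$$\liminf_{N\to\infty}\frac1N\sum_{j<N}\ell(\omega_j)=2T\mathcal R.$$

Form the empirical measures of the shifts of $(\omega_j)_{j\ge0}$ in $\Omega^{\mathbb N}$, and take a weak limit along a subsequence that realizes this lower limit. The result is a shift-invariant probability measure with $\mathbb E\ell\le2T\mathcal R$. One of its ergodic components also has $\mathbb E\ell\le2T\mathcal R$ and is supported on the closure of the set of shifts. We work with this component.

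The following relations are closed, so they hold almost surely:

- $\alpha_k\|Ag_k\|=\|g_k\|$ for the first $h$ steps of a cycle;
- $\alpha_k\|Ag_k\|\le\|g_k\|$ and $\alpha_k\in[1/2,3/2]$ for the other steps;
- $p(A)g=e^{-\ell/2}g^+$, where $g$ and $g^+$ are the normalized first gradients of consecutive cycles.

Since $\ell<\infty$ almost surely, Lemma 4.2 applies. Put $\bar\sigma=\mathbb E\sigma$, a measure of total mass $h$, and put $D=\mathbb E\ell+\log\kappa$.

Fix an eigenvalue $\lambda_i$. Let $Z$ be $\ell/2$ plus the right-hand side of (4.2) at $\lambda_i$. Then $Z$ is integrable and $|(g^+)^{(i)}|\le e^Z|g^{(i)}|$. If $\mathbb EZ<0$, Birkhoff's theorem shows that the $i$th normalized component tends to zero almost surely. By stationarity it is then zero almost surely, so $\bar\sigma(\{\lambda_i\})=0$. Hence every $\lambda$ in the support of $\bar\sigma$ satisfies

$$\frac{s\lambda}2\le\int H\Big(\log\frac\lambda\xi\Big)d\bar\sigma(\xi)+CD\log\kappa.$$

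Integrate this inequality against $\lambda^{-2\Gamma}d\bar\sigma(\lambda)$. With $t=\log(\lambda/\xi)$, the resulting double integral equals

$$\frac12\iint(\lambda\xi)^{-\Gamma}\big(e^{-\Gamma t}H(t)+e^{\Gamma t}H(-t)\big)\,d\bar\sigma(\lambda)\,d\bar\sigma(\xi),$$

which is nonpositive by Lemma 4.1. On $[a,1]$ we have $1\le\lambda^{1-2\Gamma}\le\kappa^{2\Gamma-1}$. Together with (4.3), this gives

$$\frac{sh}2\le\frac s2\int\lambda^{1-2\Gamma}d\bar\sigma\le CD\log\kappa\int\lambda^{-2\Gamma}d\bar\sigma\le CD^2\kappa^{2\Gamma}\log\kappa.$$

Now $s=h$ and $D\le4h\mathcal R+\log\kappa$. Therefore

$$4\mathcal R\ge\frac{c\,\kappa^{-\Gamma}}{\sqrt{\log\kappa}}-\frac{\log\kappa}h.$$

Since $h\ge\kappa^{0.605}$ and $\Gamma<0.605$, the theorem follows. ∎

Combining Theorems 3.3 and 4.3 gives our main result.

**Corollary 4.4.** *Let $\tilde\alpha_k=1/\lambda_n$, or let $\tilde\alpha_k=\min\{\bar\alpha_{k-1},3/(2\lambda_n)\}$. For all sufficiently large $\kappa$, the method (1.1) satisfies*

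$$c\,\kappa^{-0.605}\le\sup_{h\ge2,\ s\ge1}\ \inf_{A,\,x_0}\ \mathcal R\le C\kappa^{-0.599},$$

*where the infimum is over all dimensions, all matrices with condition number $\kappa$, and all starting points.*

## 5. Extension to adaptive switching

The starting points in Section 3 are special, and some of their gradient components may vanish. The same type of spectrum also gives a finite-horizon bound for every starting gradient with no zero component. This bound needs neither continuity nor fixed block lengths, but it has an extra term for each block of Dai–Yang steps.

**Theorem 5.1.** *Let $N\ge1$ and let $\kappa$ exceed an absolute constant. There is a diagonal matrix $A$ with condition number $\kappa$ and order $n\le CN^2\kappa\log\kappa$ that has the following property. Let $K,m\ge1$ and $\varepsilon>0$, and let $g_0\neq0$ satisfy $|g_0^{(i)}|\ge\varepsilon\|g_0\|$ for all $i$. Take any $N$ steps with $0<\alpha_k\le\alpha_k^{AOPT}$ such that $\alpha_k\le K/\lambda_n$ outside at most $m$ blocks of consecutive Dai–Yang steps. Then*

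$$\log\frac{f(x_0)-\min f}{f(x_N)-\min f}\le C\Big(N(K/\kappa)^\gamma+m\log\kappa+\log\frac1\varepsilon\Big).$$

*Proof.* Let $M=(24C_1)^2$, choose $\beta=100^{-J}\in[Ma,100Ma)$, and take $A=A(E_\beta,N)$. The set $E_\beta$ consists of $O(\log\kappa)$ intervals, which gives the bound on $n$. Since $n>N$, we have $g_N\ne0$.

The quantity to be bounded is $\ell$. By (2.4) and (2.1),

$$\max_{E_\beta}|p|\le e^{a/4}\frac{\|g_N\|}{\varepsilon\|g_0\|}\le\frac\kappa\varepsilon\,e^{-\ell/2}.$$

If $\ell\le4\log(\kappa/\varepsilon)$, we are done. Otherwise $\max_{E_\beta}|p|\le e^{-\ell/4}$. Lemmas 3.2 and 3.1(ii) then give $\ell\le N(K\beta)^\gamma+m\log\kappa$, which proves the claim. ∎

For example, take $g_0=(1,\dots,1)^T$, so that $\log(1/\varepsilon)=O(\log(N\kappa))$. Let $K$ be fixed and suppose that $N/m\ge\kappa^\gamma\log\kappa$. Then the average progress per step is $O(\kappa^{-\gamma})$, however the switching times and short steps are chosen.

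## 6. Conclusions

When the short steps in the scheme of [8] equal the value $1/\lambda_n$ that they are designed to estimate, the best worst-case complexity exponent lies between $0.599$ and $0.605$. The lower bound holds for every rule that satisfies Assumption 2 and whose short steps are at most a fixed multiple of $1/\lambda_n$. Without that restriction on their size, $s$ short steps per cycle improve the worst-case rate of the Dai–Yang method by at most a factor $O(s)$.

These results describe growth in $\kappa$. The constants are large, and the dimension of the examples grows with $\kappa$ and the cycle length, so the bounds do not predict iteration counts on moderate problems.

We have not determined the exact exponent. We have also not decided whether the unmodified methods of [8] can do better when $s$ grows with $\kappa$. Theorem 3.4 and Remark 1 show that, to reach the order $1/\sqrt\kappa$, they would need both $s=\Omega(\sqrt\kappa)$ and short steps far larger than $1/\lambda_n$. The nonmonotone variants in [8] are not covered by our analysis.
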